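# Operator backflow and classical simulability of charge-conserving projected quantum kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected quantum kernels with unstructured alternating layered ansatzes lose their signal exponentially fast with depth. A conserved charge protects the signal, and it also invalidates the proof that random circuits can be simulated by discarding Pauli strings of large weight. We prove that this simulation nevertheless works. For charge-conserving random circuits on any connected architecture of bounded block size and period, truncation at weight $\ell$ changes correlation functions by $\mathrm{poly}(n,L)\,e^{-c\sqrt\ell}$ in mean square, where $n$ is the number of qubits and $L$ is the depth. This is a stretched-exponential form of the backflow suppression predicted by von Keyserlingk, Pollmann and Rakovszky. For a broad class of inputs, it gives a quasi-polynomial classical algorithm for the kernel at any polynomial depth and inverse-polynomial accuracy. On a ring, we further show that the kernel approaches a classical diffusion kernel, with variance $(1+o(1))/(64\pi L)$ for $1\ll L\ll n^2$.

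## 1 Introduction

Quantum kernel methods use a quantum circuit as a feature map and leave the rest of the learning task to a classical computer [1]. A kernel must pass two tests to be worth running on quantum hardware. Its values must vary enough to be resolved with polynomially many shots, and they must be hard to compute classically at that resolution. Failure of the first test is called vanishing similarity, or exponential concentration [2].

Projected quantum kernels [3] compare reduced density matrices instead of full states. Suzuki and Li [4] analyzed them for alternating layered ansatzes (ALAs) whose blocks are 2-designs. They showed that shallow circuits with weakly entangled inputs pass the first test, and they observed exponential decay of the variance with depth. They closed by asking what happens when domain knowledge, such as a symmetry, is built into the circuit, and whether projected kernels offer an advantage.

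Without symmetry, the second test is well understood. Angrisani et al. [5] showed that expectation values of random circuits can be estimated by keeping only Pauli strings of low weight. Their proof needs layers whose distribution is invariant under single-qubit rotations, so that different Pauli paths are uncorrelated. Circuits that conserve Hamming weight lack this property. Simulation inside a charge sector is efficient only if the sector is small [6]. Meanwhile, diffusion of the charge keeps local signals polynomially large at polynomial depth [7, 8]. These circuits are therefore natural candidates for an exception to the suspected link between trainability and simulability [9].

The obstacle to simulating them is known in transport theory as *operator backflow*: a discarded Pauli string might later have shrunk and contributed to the answer. Backflow is the error of dissipation-assisted operator evolution [10]. Von Keyserlingk, Pollmann and Rakovszky [11] predicted that it is exponentially small in the cutoff. Their evidence for charge-conserving circuits was a non-rigorous argument, numerics, and a calculation for a subclass of processes. Recently, Suchsland et al. [12] gave different algorithms for these circuits, supported by numerics and perturbation theory in one dimension. To our knowledge, no bound on the full backflow has been proved.

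In this work we prove such a bound, with decay $e^{-c\sqrt\ell}$. It holds for qubits, without noise, in every spatial dimension. We deduce a quasi-polynomial classical algorithm for charge-conserving projected kernels. We then use the bound to determine the kernel itself on a ring.

Section 2 introduces the kernel and the circuits. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Preliminary

### 2.1 Quantum kernel methods

A data point $x$ determines an $n$-qubit input state $\rho(x)$ and a circuit $U=U(x,\theta)$. Either one may be independent of $x$. Let $\rho_\kappa(x)$ be the reduced state of $U\rho(x)U^\dagger$ on qubit $\kappa$. As in Ref. [4], we study

$$
k(x,x')=\mathrm{Tr}[\rho_\kappa(x)\rho_\kappa(x')]=\frac12+\frac12\sum_{\sigma\in\{X,Y,Z\}}f_\sigma(x)f_\sigma(x'),\tag{1}
$$

where $f_\sigma(x)=\mathrm{Tr}[\rho(x)U^\dagger\sigma_\kappa U]\in[-1,1]$. The linear and Gaussian projected kernels are Lipschitz functions of these features, taken over all $\kappa$. Our algorithm therefore applies to them as well.

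### 2.2 Setting in our analysis

**Circuits.** Each of the $L$ layers partitions the $n\ge2$ qubits into blocks of at most $m$ qubits. The partitions repeat with period $p$. We assume that the graph joining qubits that share a block is connected. The ALA has $p=2$, and brickwork circuits in any fixed dimension are also included.

The unitary $W_g$ on a block $g$ preserves the Hamming weight of $g$. The blocks are independent, and each is a 2-design for the group $\bigoplus_v \mathrm U\big(\binom{|g|}{v}\big)$ of all such unitaries. This is required only for each fixed $x$. It allows data re-uploading with shared parameters: take $W_g(\theta)V_g(x)$, with $V_g(x)$ any weight-preserving encoding gate.

**Truncation.** Let $\mathcal H$ be the space of $n$-qubit operators, with inner product $\langle A,B\rangle=2^{-n}\mathrm{Tr}[A^\dagger B]$ and norm $\|\cdot\|$. The spectral norm is $\|\cdot\|_\infty$. Let $N$ multiply each Pauli string by its weight, and let $\Pi$ project onto $N\le\ell$.

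Number the layers starting from the measurement, and let $\mathcal U_s$ be the Heisenberg action of layer $s$. The exact and truncated evolutions of an observable $O$ are

$$
O_s=\mathcal U_sO_{s-1},\qquad \tilde O_s=\Pi\,\mathcal U_s\tilde O_{s-1},\qquad O_0=\tilde O_0=O.
$$

**Inputs.** Let $\rho$ be a fixed or random state, independent of the blocks. Let $\rho'$ be $\rho$ after independent, uniformly random $Z$ rotations of the qubits. We call $\rho$ *damped* if, for a constant $\lambda<1$,

$$
\mathbb E\,|\mathrm{Tr}[\rho' B]|^2\le\langle B,\lambda^NB\rangle\quad\text{for all }B\in\mathcal H.\tag{2}
$$

Appendix A.3 verifies this for three kinds of input:

- the fixed state $|+\rangle^{\otimes n}$;
- the angle encoding $\bigotimes_iR_Y(x_i)|0\rangle$ with independent uniform angles;
- any state, however entangled, followed by independent single-qubit 2-designs.

Throughout, $C$ and $c$ denote positive constants that depend only on $m$, $p$ and $\lambda$.

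## 3 Results

### 3.1 Main results

Our main result bounds the total effect of truncating after every layer. It is proved in Appendix B.

**Theorem 1.** *Let $O$ act on at most $m$ qubits, with $\|O\|_\infty\le1$. For all $n$, $L$, $\ell$ and every fixed operator $B$,*

$$
\mathbb E\,|\langle B,O_L-\tilde O_L\rangle|^2\le C\,n^{1/2}L^{5/2}\,e^{-c\sqrt\ell}\,\|B\|^2 .\tag{3}
$$

*The same holds if each $\Pi$ is replaced by any fixed contraction of $\mathcal H$ that acts as the identity on $N\le\ell$.*

The last sentence covers the dissipator of Refs. [10, 11]. The theorem does not say that $\|O_L-\tilde O_L\|$ is small. It says that the discarded part is spread over so many directions that no fixed operator detects it.

The proof compares a gain with a loss. A block can change Pauli weight only when it acts on a component that it does not conserve. Such components carry off-diagonal factors, and these make the averaged two-copy dynamics lose norm unless they sit in a rare region. We show that this loss pays for a rapidly increasing penalty on Pauli weight.

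**Corollary 1.** *Let $\rho(x)$ and $\rho(x')$ be damped, let $0<\varepsilon<1/2$, and put*

$$
\ell=\big\lceil C\big(\log n\,\log(1/\varepsilon)+\log L\big)^2\big\rceil .
$$

*Given the blocks, a classical algorithm computes $\tilde k$ with $\mathbb E|k(x,x')-\tilde k|^2\le\varepsilon^2$ in $L\,n^{O(\ell)}$ arithmetic operations. Known product inputs require no quantum device. Other inputs require only random single-qubit measurements on $n^{O(\ell)}$ copies of the input.*

The cost is quasi-polynomial whenever $L$ and $1/\varepsilon$ are polynomial in $n$. This covers every accuracy that a quantum device reaches with polynomially many shots.

The corollary also holds for a fixed damped state conditioned on a Hamming weight of probability $\pi$, with $\varepsilon\pi$ in place of $\varepsilon$ in the formula for $\ell$. It thus includes the half-filled Dicke state, whose charge sector is exponentially large.

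### 3.2 Dependence on circuit depth

We now take the ALA with two-qubit blocks on a ring, with $n\ge6$ even. Consider a walker that starts at $\kappa$ and, in each layer, moves to a uniformly random qubit of its block. Let $q_L$ be its distribution after $L$ layers. The mean evolution is known to be diffusive [7, 8]: $\mathbb E\,O_L=\sum_iq_L(i)Z_i$ for $O=Z_\kappa$, while $\mathbb E\,O_L=0$ for $O=X_\kappa,Y_\kappa$. The next theorem controls individual circuits. It is proved in Appendix C.

**Theorem 2.** *Let $2\le L\le n^2$ and $O\in\{X_\kappa,Y_\kappa,Z_\kappa\}$.*

*(i) Every damped input satisfies*

$$
\mathbb E\,\big|\mathrm{Tr}[\rho\,(O_L-\mathbb E\,O_L)]\big|^2\le C\,L^{-3/2}\log^{20}L .\tag{4}
$$

*(ii) For $O=Z_\kappa$ and input $|+\rangle^{\otimes n}$, the left side is at least $cL^{-3/2}$.*

*(iii) Equation (3) holds without the factor $n^{1/2}L^{5/2}$.*

The exponent $3/2$ is the one expected from hydrodynamics. For example, it agrees with summing the variance $L^{-5/2}$ found in Ref. [12] over $\sqrt L$ correlators. The difficulty is the upper bound, which must control all many-body contributions.

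**Corollary 2.** *Let $2\le L\le n^2$.*

*(a) Let $x,x'$ be independent and uniform on $[-\pi,\pi)^n$. Let them be angle encoded and then processed by the same data-independent circuit. Put $h(x)=\sum_iq_L(i)\cos x_i$. Then*

$$
\mathbb E\Big[\Big(k(x,x')-\frac{1+h(x)h(x')}2\Big)^2\Big]\le CL^{-3/2}\log^{20}L .\tag{5}
$$

*If $L\to\infty$ and $L/n^2\to0$, then*

$$
\mathrm{Var}[k]=\frac{1+o(1)}{64\pi L}.
$$

*The variance over the data alone has the same asymptotics for all but a vanishing fraction of circuits.*

*(b) Let the input be $|+\rangle^{\otimes n}$, and let the circuits for $x$ and $x'$ be independent, as in Ref. [4]. Then $cL^{-3}\le\mathrm{Var}[k]\le CL^{-3}\log^{40}L$.*

Summed over $\kappa$, the product $h(x)h(x')$ becomes a bilinear form in the vectors $(\cos x_i)$ and $(\cos x_i')$. Its matrix is a transition matrix of the walk, that is, a discrete-time diffusion kernel [13].

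## 4 Discussion & Conclusion

We have answered the question of Ref. [4] for Hamming-weight symmetry. On a ring, the symmetry removes vanishing similarity at least up to depth $n^2$. For angle-encoded data, the signal that survives is, to leading order, a classical smoothing of the data. On every architecture considered here, the corrections can be computed in quasi-polynomial time. Hence evaluating these kernels at random parameters gives no exponential advantage for damped inputs.

Theorem 1 also gives a convergence guarantee for truncation methods in a diffusive interacting model. For $n,L\le\mathrm{poly}(1/\varepsilon)$, infinite-temperature correlators can be computed to accuracy $\varepsilon$ at cost $\exp O(\log^3(1/\varepsilon))$. This falls short of the full prediction of Ref. [11], which is decay $e^{-c\ell}$ and memory $\exp O(\log^2(1/\varepsilon))$, and which also concerns non-random dynamics.

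Two further limitations remain. Our results average over the blocks, so they do not cover trained parameters. Also, computational basis states are not damped, so the corollaries do not apply to them. These cases, and non-Abelian symmetries, remain open.

## References

1. V. Havlíček et al., Supervised learning with quantum-enhanced feature spaces, Nature 567, 209 (2019).
2. S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, Exponential concentration in quantum kernel methods, arXiv:2208.11060.
3. H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).
4. Y. Suzuki and M. Li, Effect of alternating layered ansatzes on trainability of projected quantum kernel, arXiv:2310.00361.
5. A. Angrisani et al., Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.
6. S. Y. Chang, S. Thanasilp, Z. Holmes and M. Cerezo, The cost of simulating classically tractable quantum circuits and dynamics, arXiv:2609.11847.
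7. V. Khemani, A. Vishwanath and D. A. Huse, Operator spreading and the emergence of dissipative hydrodynamics under unitary evolution with conservation laws, arXiv:1710.09835.
8. T. Rakovszky, F. Pollmann and C. W. von Keyserlingk, Diffusive hydrodynamics of out-of-time-ordered correlators with charge conservation, arXiv:1710.09827.
9. M. Cerezo et al., Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.
10. T. Rakovszky, C. W. von Keyserlingk and F. Pollmann, Dissipation-assisted operator evolution method for capturing hydrodynamic transport, arXiv:2004.05177.
11. C. W. von Keyserlingk, F. Pollmann and T. Rakovszky, Operator backflow and the classical simulation of quantum transport, arXiv:2111.09904.
12. P. Suchsland, B. Ware, V. D. Kurilovich, V. Smelyanskiy and K. Kechedzhi, Local interference algorithms for observables in large random circuits, arXiv:2611.23207.
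13. R. Kondor and J. Lafferty, Diffusion kernels on graphs and other discrete input spaces, ICML (2002).
14. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations* (Princeton, 1982).
15. P. Diaconis and L. Saloff-Coste, Comparison theorems for reversible Markov chains, Ann. Appl. Probab. 3, 696 (1993).
16. M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Nonlinear diffusion limit for a system with nearest neighbor interactions, Commun. Math. Phys. 118, 31 (1988).
17. S. N. Hearth, M. O. Flynn, A. Chandran and C. R. Laumann, Unitary k-designs from random number-conserving quantum circuits, arXiv:2306.01035.
18. E. McCulloch, J. A. Jacoby and S. Gopalakrishnan, Long-lived local quantum coherences from hydrodynamic large deviations, arXiv:2604.27074.
19. A. Anshu, I. Arad and T. Vidick, A simple proof of the detectability lemma and spectral gap amplification, arXiv:1602.01210.
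20. E. A. Carlen and E. H. Lieb, Remainder terms for some quantum entropy inequalities, J. Math. Phys. 55, 042201 (2014).
21. H.-Y. Huang, S. Chen and J. Preskill, Learning to predict arbitrary quantum processes, arXiv:2210.14894.
22. W. M. Hoza, E. Pyne and S. Vadhan, Pseudorandom generators for unbounded-width permutation branching programs, ITCS (2021).
23. H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. 16, 1050 (2020).

---

# Appendix

Appendix A collects basic facts. Appendix B proves Theorem 1 and Corollary 1, and Appendix C proves Theorem 2 and Corollary 2.

We adapt three standard methods: weighted energy estimates [14], comparison along paths [15], and entropy production [16]. The description of two copies by local configurations is standard [17, 18]. The rare regions below include the "voids" of Ref. [18].

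## A Preliminaries

### A.1 Averages over the blocks

Every average that we estimate is at most a second moment of the blocks, so we may take the blocks to be Haar random. Write $\mathcal U_gB=W_g^\dagger BW_g$.

The map $E_g=\mathbb E\,\mathcal U_g$ is an orthogonal projector on $\mathcal H$, and $\mathcal U_gE_g=E_g\mathcal U_g=E_g$. On the block, its range consists of the functions of the Hamming weight. These are spanned by the elementary symmetric polynomials in the $Z_i$, each of which has a definite Pauli weight. Hence

$$
[E_g,N]=0,\qquad 1-E_g\le N_g,
$$

where $N_g$ is the weight inside $g$. For layer $s$, put $E_s=\prod_gE_g$ and $M_s=\sum_g(1-E_g)\le N$. We call $M_s$ the number of *active* blocks.

Let $\mathcal K$ be the space of linear maps on $\mathcal H$, with the Hilbert–Schmidt norm $\|u\|^2=\mathrm{Tr}[u^\dagger u]$. It is a tensor product over the qubits. Maps such as $N$, $E_g$ and $M_s$ act on $\mathcal K$ by left multiplication. Define orthogonal projectors on $\mathcal K$ by

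$$
P_gu=\mathbb E[\mathcal U_g\,u\,\mathcal U_g^\dagger],\qquad P_s=\prod_{g\text{ in layer }s}P_g .
$$

The projector $P_g$ commutes with $E_g$. If $E_gu=u$, then $P_gu=uE_g$. Thus $P_g$ commutes with $N$ on the subspace $E_g=1$.

Finally, let $H=\sum_g(1-P_g)$, where the sum runs over the blocks of one period.

### A.2 Three inequalities

**Lemma 1** (detectability lemma [19, Lemma 2]). *Let $R_1,\dots,R_t$ be orthogonal projectors, each commuting with all but $d$ of the others. If $w=R_t\cdots R_1u$, then*

$$
\sum_i\|(1-R_i)w\|^2\le d^2(\|u\|^2-\|w\|^2).
$$

**Lemma 2.** *Let $\tau\ge0$, and let $\tau'$ be its average under conjugation by a compact group of unitaries. With $S(\tau)=-\mathrm{Tr}[\tau\log\tau]$,*

$$
S(\tau')-S(\tau)\ge\|\sqrt\tau-\sqrt{\tau'}\|^2.
$$

*Proof.* By scaling, take $\mathrm{Tr}\,\tau=1$. Since $\log\tau'$ is invariant under the group, the left side is the relative entropy of $\tau$ with respect to $\tau'$. This is at least $-2\log\mathrm{Tr}[\sqrt\tau\sqrt{\tau'}]$ [20], and hence at least $2-2\,\mathrm{Tr}[\sqrt\tau\sqrt{\tau'}]$. ∎

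**Lemma 3.** *Let $P$ be an orthogonal projector. If $Q^2=Q$ and $\|Q-P\|\le\eta\le1/2$, then*

$$
\|Qu\|^2\le(1+7\eta^2)\|Pu\|^2+\tfrac12\|(1-P)u\|^2.
$$

*Proof.* Put $R=Q-P$. Multiplying $Q^2=Q$ by $P$ on both sides gives $PRP=-PR^2P$. With $y=\|Pu\|$ and $z=\|(1-P)u\|$, it follows that

$$
\|Qu\|^2\le y^2+2\eta^2y^2+2\eta yz+\eta^2(y^2+z^2).
$$

Now use $2\eta yz\le4\eta^2y^2+z^2/4$. ∎

### A.3 Damped inputs

Condition (2) is the kind of low-degree property used in Ref. [21].

Suppose that the qubits are in independent states with $\mathbb E\langle Z\rangle=0$ and $\mathbb E\langle Z\rangle^2\le1/2$. After a random $Z$ rotation, the matrix $\mathbb E[\langle\sigma\rangle\langle\sigma'\rangle]$, indexed by $I,X,Y,Z$, is diagonal. Its first entry is $1$ and the others are at most $1/2$. Taking tensor products gives (2) with $\lambda=1/2$. This covers the first two examples.

For any state followed by single-qubit 2-designs, the second-moment matrix of the Pauli strings is again diagonal. On a given support of size $v$, the $3^v$ entries are equal. Their sum is at most $2^v$, because purity is at most one. Thus $\lambda=2/3$ works.

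## B Operator backflow

### B.1 Cost of penalizing the weight

**Lemma 4.** *Let $F>0$ satisfy $|(\log F)'(v)|\le j/(v+K)$ for $v\ge0$. Put*

$$
Q_s=F(N)P_sF(N)^{-1},\qquad A_s=\frac{M_s}{M_s+K}.
$$

*There is a constant $C_1\ge1$ such that, if $\eta=C_1j/\sqrt K\le1/2$, then for all $u\in\mathcal K$*

$$
\|(Q_s-P_s)u\|\le\eta\|A_s^{1/2}u\|,\tag{6}
$$

$$
\|Q_su\|^2\le\|u\|^2-\tfrac12\|(1-P_s)u\|^2+7\eta^2\|A_s^{1/2}P_su\|^2.\tag{7}
$$

*Proof.* Decompose $\mathcal K$ into the joint eigenspaces of the $E_g$ of layer $s$. They are orthogonal, and they are invariant under $N$ and $P_s$. It therefore suffices to treat one eigenspace, with $\nu$ active blocks. On it $N\ge\nu$, and the $P_g$ of the inactive blocks commute with $N$. If $\nu=0$, then $Q_s=P_s$, so assume $\nu\ge1$.

For real $|t|\le2$, the idempotent $e^{tN_g}P_ge^{-tN_g}$ is within $C|t|$ of $P_g$. Its norm is at most $e^{Ct^2}$. For small $t$ this follows from Lemma 3, and otherwise from the trivial bound $e^{m|t|}$. Taking the tensor product over the blocks gives

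$$
\|e^{tN}P_se^{-tN}\|\le e^{Ct^2\nu}.
$$

Let $\chi_i$ project onto $i\sqrt\nu\le N<(i+1)\sqrt\nu$. Choosing $t=\pm2/\sqrt\nu$ yields

$$
\|\chi_iP_s\chi_{i'}\|\le Ce^{-2|i-i'|}.
$$

On $[\nu,\infty)$, the function $\log F$ has Lipschitz constant at most $\gamma=j/(\nu+K)$. Consider the entire function $\Phi(z)=F(N)^zP_sF(N)^{-z}$. For $|z|\le1/(\gamma\sqrt\nu)$,

$$
\|\chi_i\Phi(z)\chi_{i'}\|\le e^{|i-i'|+1}\,Ce^{-2|i-i'|}.
$$

Summing over $i-i'$ shows that $\|\Phi(z)\|\le C$ on this disc. Also

$$
\gamma\sqrt\nu\le\frac j{\sqrt K}\sqrt{\frac\nu{\nu+K}}\le1 .
$$

The Schwarz lemma now gives

$$
\|\Phi(1)-\Phi(0)\|\le C_1\gamma\sqrt\nu\le\eta\sqrt{\nu/(\nu+K)}.
$$

This is (6), and Lemma 3 then gives (7). ∎

### B.2 Active blocks cause dissipation

The operators $e_{ab}=2^{n/2}|a\rangle\langle b|$ form an orthonormal basis of $\mathcal H$. The maps $|e_{ab}\rangle\langle e_{a'b'}|$ form an orthonormal basis of $\mathcal K$. We regard each as a *configuration* $\omega$, which assigns four bits $(a,b,a',b')$ to every qubit. Write $w(\omega)$ for the coefficients of $w\in\mathcal K$.

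For a set $\Lambda$ of qubits, let $D_\Lambda$ project onto the configurations with $(a,b)=(a',b')$ throughout $\Lambda$.

Given an integer $1\le r\le n$, partition a spanning tree of the architecture into subtrees with between $r$ and $Cr$ vertices. We call them *cells*. To construct them, root the tree and repeatedly remove a minimal descendant subtree with at least $r$ vertices. Attach any remainder to the last subtree removed. The upper bound on the size holds because the degree is at most $p(m-1)$.

**Lemma 5.** *If $P_sw=w$, then*

$$
\langle w,M_sw\rangle\le Cr^2\langle w,Hw\rangle+Cr\sum_{\text{cells }\Lambda}\|D_\Lambda w\|^2 .
$$

*Proof.* The vector $w$ is invariant under $Z$ rotations of each qubit. It is therefore supported on configurations with $a-b=a'-b'$ at every qubit. In such a configuration, each qubit has one of three types:

- *coherent*: $a=a'\ne b=b'$;
- *mismatched*: $a=b\ne a'=b'$;
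- *idle*: all four bits are equal.

*Step 1: active blocks contain coherent qubits.* Let $n_g$ count the coherent qubits in $g$. Work on the block alone, and suppose that $P_gu=u$ and $n_gu=0$. Then the range of the map $u$ consists of diagonal matrices, and it is invariant under every $\mathcal U_g$. A matrix that remains diagonal under all these conjugations is scalar on each charge sector. Hence $E_gu=u$.

The block space has bounded dimension, so this inclusion of kernels implies $P_g(1-E_g)P_g\le C\,P_gn_gP_g$. Tensoring with the identity and summing over the blocks gives

$$
\langle w,M_sw\rangle\le C\sum_{(\omega,x):\ x\text{ coherent in }\omega}|w(\omega)|^2.\tag{8}
$$

*Step 2: two local bounds.* Let $e$ be a tree edge, contained in a block $g$ of some layer. The SWAP and controlled-$Z$ gates on $e$ both belong to the group of that block.

SWAP acts on $\mathcal K$ by the map $T_e$ that exchanges the labels at the two ends of $e$. Let $V_e$ project onto configurations with one end coherent and the other mismatched. On these configurations, controlled-$Z$ acts as $-1$. Therefore $T_eP_g=P_g$ and $V_eP_g=0$, which gives

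$$
\|(1-T_e)w\|^2+\|V_ew\|^2\le5\|(1-P_g)w\|^2.\tag{9}
$$

*Step 3: paths.* Fix a cell $\Lambda$, and consider the terms of (8) with $x\in\Lambda$. Those in which $\Lambda$ has no mismatched qubit contribute at most $|\Lambda|\,\|D_\Lambda w\|^2$.

For each remaining pair $(\omega,x)$, choose a tree path $x=x_0,\dots,x_d$ to a mismatched qubit of $\Lambda$. Put $\omega_0=\omega$. For $1\le i<d$, obtain $\omega_i$ from $\omega_{i-1}$ by exchanging the labels at $x_{i-1}$ and $x_i$. In $\omega_{d-1}$, the last edge of the path joins a coherent qubit to a mismatched one. By Cauchy–Schwarz,

$$
|w(\omega)|^2\le|\Lambda|\Big(\sum_{i=1}^{d-1}|w(\omega_{i-1})-w(\omega_i)|^2+|w(\omega_{d-1})|^2\Big).
$$

Paths in a tree are unique. Hence $\omega_{i-1}$, the directed edge $(x_{i-1},x_i)$ and $x$ together determine $\omega$. Each pair of a configuration and a directed edge is thus used at most $|\Lambda|$ times. The remaining terms therefore contribute at most

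$$
2|\Lambda|^2\sum_{\text{tree edges }e\subset\Lambda}\big(\|(1-T_e)w\|^2+\|V_ew\|^2\big).
$$

Sum over the cells and apply (9). ∎

### B.3 Rare regions

**Lemma 6.** *(a) For $A,B\in\mathcal H$,*

$$
\|D_\Lambda(|A\rangle\langle B|)\|^2\le2^{-|\Lambda|}\|A\|_\infty^2\|B\|^2.
$$

*(b) If $w\in\mathcal K$ is supported on $N\le v$, then $\|D_\Lambda w\|^2\le2^v(3/4)^{|\Lambda|}\|w\|^2$.*

*Proof.* For $a,b\in\{0,1\}^\Lambda$, put $\pi_a=|a\rangle\langle a|\otimes I$ and $R_{ab}B=\pi_aB\pi_b$. The $R_{ab}$ are mutually orthogonal projectors on $\mathcal H$ that sum to one, and

$$
D_\Lambda u=\sum_{a,b}R_{ab}\,u\,R_{ab}.
$$

In (a), the left side equals $\sum_{a,b}\|R_{ab}A\|^2\|R_{ab}B\|^2$. The claim follows from $\|R_{ab}A\|^2\le2^{-|\Lambda|}\|A\|_\infty^2$.

For (b), let $\chi$ project onto $N\le v$, so that $\chi\le2^{v-N}$. On one qubit, the expectation of $2^{-N}$ in $e_{ab}$ is $3/4$ if $a=b$ and $1/2$ otherwise. Hence

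$$
\|R_{ab}\chi\|^2=\|R_{ab}\chi R_{ab}\|\le2^v(3/4)^{|\Lambda|}
$$

in operator norm. Conclude using $w=\chi w$ and $\sum_{a,b}\|wR_{ab}\|^2=\|w\|^2$. ∎

### B.4 Proof of Theorem 1

We may assume that $\ell<n$ and that $\ell$ exceeds a large constant, since otherwise the claim is trivial. Let $\Gamma_s=\mathbb E|O_s\rangle\langle O_s|$, so that $\Gamma_s=P_s\Gamma_{s-1}$.

**The penalty.** For a small constant $c_0$, fixed below, set

$$
j=\lfloor c_0\sqrt\ell\rfloor,\qquad K=\ell/8,\qquad r=6j,\qquad F(v)=\big(1-e^{-(v+K)/\ell}\big)^j .
$$

Then $r^2\le K$, and Lemma 4 applies with $\eta\le\sqrt8\,C_1c_0$. Moreover,

$$
F(v)\le4^{-j}\ \ (v\le K),\qquad F(v)\ge2^{-j}\ \ (v>\ell),\qquad\|F(N)B\|_\infty\le2^j\|B\|_\infty .\tag{10}
$$

For the last bound, expand $F(N)$ by the binomial theorem. Each map $e^{-iN/\ell}$, for $i=0,\dots,j$, is a product of depolarizing channels and so contracts the spectral norm.

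Put $u_s=F(N)\Gamma_s$. Then $u_s=Q_su_{s-1}$ and $\|u_0\|\le4^{-j}$. Define

$$
\delta_s=\|(1-P_s)u_{s-1}\|,\qquad\alpha_s=\|A_s^{1/2}P_su_{s-1}\|.
$$

Lemma 4 gives

$$
\|u_s-P_su_{s-1}\|\le\eta(\alpha_s+\delta_s),\tag{11}
$$

$$
\|u_s\|^2\le\|u_{s-1}\|^2-\tfrac12\delta_s^2+7\eta^2\alpha_s^2.\tag{12}
$$

**The loss controls the gain.** The constants in this step do not depend on $c_0$. Fix $s\ge p$. Put $w_{s-p}=u_{s-p}$, and put $w_i=P_iw_{i-1}$ for $s-p<i\le s$. Let

$$
\beta_s=\sum_{i=s-p+1}^s(\delta_i+\eta\alpha_i).
$$

By (11), $\|w_i-u_i\|\le\beta_s$ for all these $i$. Lemma 1, applied to the blocks of one period, gives

$$
\langle w_s,Hw_s\rangle\le C\sum_{i=s-p+1}^s\|(1-P_i)w_{i-1}\|^2\le C\beta_s^2 .
$$

Next, $w_s=\mathbb E|O'\rangle\langle O_s|$ with $O'=\mathcal U_s\cdots\mathcal U_{s-p+1}F(N)O_{s-p}$. By (10), $\|O'\|_\infty\le2^j$. Lemma 6(a) and convexity of the norm then give, for every cell,

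$$
\|D_\Lambda w_s\|^2\le4^j2^{-r}=16^{-j}.
$$

There are at most $n/r$ cells, and $A_s\le\min(1,M_s/K)$. Lemma 5 therefore yields

$$
\alpha_s^2\le\frac2K\langle w_s,M_sw_s\rangle+2\beta_s^2\le C\beta_s^2+Cn16^{-j}.
$$

For $s<p$, we simply have $\alpha_s\le\|u_{s-1}\|\le C4^{-j}$. Summing up to any time $t\le L$ gives

$$
\sum_{s\le t}\alpha_s^2\le C\sum_{s\le t}\delta_s^2+C\eta^2\sum_{s\le t}\alpha_s^2+CnL\,16^{-j}.
$$

For small $c_0$, the middle term can be absorbed into the left side. Insert the result into the sum of (12) over $s\le t$. After decreasing $c_0$ once more, the total coefficient of $\sum_s\delta_s^2$ is negative. Hence $\|u_t\|^2\le CnL\,16^{-j}$. By (10),

$$
\|(1-\Pi)\Gamma_t\|\le C\sqrt{nL}\;2^{-j}\qquad(t\le L).\tag{13}
$$

**The truncation error.** We finish with a hybrid argument, similar to one used for permutation branching programs [22]. Telescoping gives

$$
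O_L-\tilde O_L=\sum_{s=1}^L(\Pi\mathcal U_L)\cdots(\Pi\mathcal U_{s+1})(1-\Pi)O_s .
$$

The inner product of $B$ with term $s$ is $\langle B_s,(1-\Pi)O_s\rangle$. Here $\|B_s\|\le\|B\|$, and $B_s$ depends only on later layers, so it is independent of $O_s$. Conditional on $B_s$, the mean square of this inner product is

$$
\langle B_s,(1-\Pi)\Gamma_s(1-\Pi)B_s\rangle\le\|(1-\Pi)\Gamma_s\|\,\|B\|^2.
$$

Equation (13) and the triangle inequality prove (3).

For a contraction $\mathcal G$ with $\mathcal G\Pi=\Pi$, use $1-\mathcal G=(1-\mathcal G)(1-\Pi)$ in the same telescoping sum. This costs at most a factor of four. ∎

### B.5 Proof of Corollary 1

Let $O=\sigma_\kappa$ and $\Delta=O_L-\tilde O_L$, so that $\|\Delta\|\le2$. Single-qubit $Z$ rotations commute with $\Pi$ and can be absorbed into layer $L$. They therefore preserve the distribution of $\Delta$, and (2) applies with $\rho$ in place of $\rho'$.

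There are at most $(3n+1)^v$ Pauli strings of weight at most $v$. Applying Theorem 1 to each of them gives

$$
\mathbb E|\mathrm{Tr}[\rho\Delta]|^2\le\mathbb E\langle\Delta,\lambda^N\Delta\rangle\le C(3n+1)^vn^{1/2}L^{5/2}e^{-c\sqrt\ell}+4\lambda^v .\tag{14}
$$

With $v=\lceil C\log(1/\varepsilon)\rceil$ and the stated $\ell$, this is at most $\varepsilon^2/100$.

One layer maps a string of weight at most $\ell$ to at most $4^{m\ell}$ strings. Thus $\tilde O_L$ can be computed in $Ln^{O(\ell)}$ operations. For a known product input, $\mathrm{Tr}[\rho\tilde O_L]$ is then evaluated term by term.

For other inputs, we use classical shadows [23]. Random single-qubit Pauli measurements on $O(3^\ell a^{-2}\log(M/\delta))$ copies estimate $M$ strings of weight at most $\ell$ to accuracy $a$, with failure probability $\delta$. Take $M=(3n+1)^\ell$, $a=c\varepsilon M^{-1/2}$ and $\delta=c\varepsilon^2$. Since $\|\tilde O_L\|\le1$, the additional error is at most $c\varepsilon$ on success.

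Clip each estimated feature to $[-1,1]$ and insert it into (1). The error in the kernel is at most half the sum of the six feature errors. This proves the corollary, with no independence needed between the two circuits.

Finally, let $R$ project onto a fixed total Hamming weight. The map $\Delta\mapsto R\Delta R$ is an orthogonal projector on $\mathcal H$ that commutes with $Z$ rotations. Hence (14) also holds for $R\Delta R$. Dividing by $\pi^2=\mathrm{Tr}[R\rho]^2$ proves the statement about conditioned inputs. ∎

## C Dependence on depth on a ring

### C.1 The mean evolution

Let $\zeta_s=\sum_iq_s(i)^2$. For $s\ge1$, the walker is uniform within its block. From one layer to the next, the center of its block moves by $\pm1$ with equal probability. Fourier transformation gives

$$
\zeta_s=\frac1n\sum_{v=0}^{n/2-1}\cos^{2(s-1)}(2\pi v/n).
$$

Comparison with Gaussian sums yields

$$
cs^{-3/2}\le\zeta_{s-1}-\zeta_s\le Cs^{-3/2}\qquad(1\le s\le n^2).\tag{15}
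$$

For the lower bound, keep the terms with $1\le v\le\max(1,n/(6\sqrt s))$. The same formula gives $\zeta_L\sim(4\pi L)^{-1/2}$ when $1\ll L\ll n^2$.

We also need a smoothing bound for arbitrary many-body operators.

**Lemma 7.** *For a block $g$ of layer $s$, the operator norm on $\mathcal H$ satisfies*

$$
\|E_{s+t}\cdots E_{s+1}(1-E_g)\|^2\le C(1+t)^{-3/2}.
$$

*Proof.* Assume $t\ge8$ and put $t'=\lfloor t/2\rfloor$. We bound the adjoint. Let $\|B\|=1$ and $f=E_{s+t'+1}\cdots E_{s+t}B$. The operator $f$ is diagonal. On diagonal operators, $E_e=(1+T_e)/2$ for each edge $e$, where $T_e$ now denotes conjugation by SWAP.

Let $E$ and $E'$ be the two alternating layer projectors, with $E$ applied first. After $i\ge2$ projections, the squared norm is $\langle B,(EE'E)^{i-1}B\rangle$. By the spectral theorem, it decreases by at most $C/t$ during the last two projections that define $f$. Lemma 1 gives

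$$
\sum_e\|(1-T_e)f\|^2\le C/t .\tag{16}
$$

Write each of $E_{s+1},\dots,E_{s+t'}$ as an average of independent swaps, and commute $1-T_g$ through them. The two endpoints of the transposition then move as walkers. If they enter a common block, the term vanishes, because $(1-T_e)E_e=0$. Let $\Omega$ be the event that this never happens, and let $T$ be the final transposition. Then

$$
\|(1-T_g)E_{s+1}\cdots E_{s+t'}f\|\le\mathbb E\big[1_\Omega\|(1-T)f\|\big].
$$

Until the walkers meet, half the distance between their block centers is a lazy simple random walk. It starts at $1$, moves by $\pm1$ with probability $1/4$ each, and is absorbed at $0$ or $n/2$. Let $d$ be its final value. The reflection principle gives $\Pr(\Omega)\le Ct^{-1/2}$, and the martingale property gives $\mathbb E[1_\Omega d]\le1$.

On $\Omega$, the transposition $T$ is a product of at most $6d$ adjacent swaps, with each edge used at most twice. By (16), $\|(1-T)f\|^2\le Cd/t$. Cauchy–Schwarz now bounds the last display by $Ct^{-3/4}$. ∎

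### C.2 Entropy of the truncated evolution

For the upper bounds we may assume that $L$ is large. We may also assume $n\le4L$, because the joint law of $O_L$ and $\tilde O_L$ within their light cone is the same on all larger rings.

Set $\ell_*=\lceil C_2\log^4L\rceil$. Choose $C_2$ so that, at cutoff $\ell_*$, the bound (14) and the bound (3) for $\|B\|=1$ are both at most $L^{-2}$. Since $n\ge\sqrt L$, we have $20\ell_*\le n$.

In the next two lemmas, the cutoff satisfies $2\le\ell\le\ell_*$. The operator $\xi_0$ has weight at most $\ell$ and may be random, but it is independent of the later layers. We put

$$
\xi_s=\Pi\,\mathcal U_s\xi_{s-1},\qquad\mu(s)=\mathbb E\|\xi_s\|^2,\qquad J_s=\mathbb E\langle\xi_{s-1},M_s\xi_{s-1}\rangle .
$$

**Lemma 8.** *With $K_*=C\log^{13}L$, we have $\sum_{s=1}^LJ_s\le K_*\,\mu(0)$.*

*Proof.* Normalize so that $\mu(0)=1$. Define

$$
\tau_s=\mathbb E|\xi_s\rangle\langle\xi_s|,\qquad\tau_s'=P_s\tau_{s-1},\qquad\tau_s^{\rm out}=(1-\Pi)\tau'_s(1-\Pi),\qquad\tau_s''=\tau_s+\tau^{\rm out}_s .
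$$

The map $\tau'_s\mapsto\tau_s''$ is the average over the group $\{1,2\Pi-1\}$. Also, $S(\tau_s'')=S(\tau_s)+S(\tau_s^{\rm out})$. Applying Lemma 2 twice per layer and telescoping gives

$$
\sum_{s=1}^L\Big(\big\|\sqrt{\tau_{s-1}}-\sqrt{\tau_s'}\big\|^2+\big\|\sqrt{\tau_s'}-\sqrt{\tau_s''}\big\|^2\Big)\le S(\tau_L)+\sum_{s=1}^LS(\tau_s^{\rm out}).
$$

The right side is the entropy of the density matrix $\tau_L\oplus\bigoplus_s\tau^{\rm out}_s$. One layer at most doubles the weight, so this matrix has rank at most $(L+1)(3n+1)^{2\ell_*}$. In addition,

$$
\sum_s\big\|\sqrt{\tau_s''}-\sqrt{\tau_s}\big\|^2=\sum_s\mathrm{Tr}\,\tau_s^{\rm out}\le1.
$$

Thus $y_s=\sqrt{\tau_s'}$ satisfies

$$
\sum_{s=2}^L\|y_s-y_{s-1}\|^2\le C\ell_*\log L .\tag{17}
$$

Both $y_s$ and $M_s$ commute with every realization of $\mathcal U_s$. Hence $P_sy_s=y_s$ and $J_s=\langle y_s,M_sy_s\rangle$.

For $s\ge2$, put $w=P_sy_{s-1}=P_sP_{s-1}y_{s-1}$. Then $\|w-y_s\|\le\|y_s-y_{s-1}\|$, and Lemma 1 gives

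$$
\langle w,Hw\rangle\le C\|(1-P_s)y_{s-1}\|^2\le C\|y_s-y_{s-1}\|^2 .
$$

Both $w$ and $y_s$ have norm at most one and are supported on $N\le4\ell_*$. Take $r=20\ell_*$. Lemma 6(b) gives $\|D_\Lambda w\|^2\le e^{-2\ell_*}$ for every cell. By Lemma 5 and $M_s\le N$,

$$
J_s\le2\langle w,M_sw\rangle+8\ell_*\|w-y_s\|^2\le C\ell_*^2\|y_s-y_{s-1}\|^2+Cne^{-2\ell_*}.
$$

Sum over $s$, using (17) and $J_1\le\ell_*$. The total is at most $C\ell_*^3\log L$. ∎

**Lemma 9.** *Suppose that $\xi_0$ is a fixed unit vector with $E_g\xi_0=0$, for a block $g$ of the layer preceding layer $1$. Then $\mu(t)\le CK_*^{3/2}(1+t)^{-3/2}$ for $t\le L$.*

*Proof.* Since $E_s$ commutes with $\Pi$,

$$
\xi_s=E_s\xi_{s-1}+\Pi(\mathcal U_s-E_s)\xi_{s-1}.
$$

Order the blocks of each layer, and write

$$
\mathcal U_s-E_s=\sum_g\Big(\prod_{g'>g}E_{g'}\Big)(\mathcal U_g-E_g)\Big(\prod_{g'<g}\mathcal U_{g'}\Big).
$$

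Iterating expresses $\xi_t-E_t\cdots E_1\xi_0$ as a sum of martingale differences, one for each block of each layer.

We have $\mathcal U_g-E_g=(1-E_g)\mathcal U_g(1-E_g)$. The difference belonging to block $g$ of layer $s$ is therefore $E_t\cdots E_{s+1}(1-E_g)$ applied to a vector of norm at most $\|(1-E_g)\xi_{s-1}\|$. Orthogonality of the differences and Lemma 7 give

$$
\mu(t)\le C(1+t)^{-3/2}+C\sum_{s=1}^t(1+t-s)^{-3/2}J_s .
$$

The function $\mu$ is nonincreasing. Average the inequality over the times in $[t/2,t]$. Apply Lemma 8 from time $0$ to the terms with $s\le t/4$, and from time $\lfloor t/4\rfloor$ to the others. For $t\ge4$, this gives

$$
\mu(t)\le CK_*t^{-3/2}+\frac{CK_*}t\,\mu(\lfloor t/4\rfloor).
$$

Since $\mu\le1$, we first obtain $\mu(t)\le CK_*/(1+t)$. Substituting this back gives $\mu(t)\le CK_*t^{-3/2}+CK_*^2t^{-2}$. This proves the claim for $t\ge K_*$. For smaller $t$, use $\mu\le1$. ∎

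### C.3 Proof of Theorem 2

Let $\bar O_s=\mathbb E\,O_s$, which is a sum of single-qubit terms. For $2\le\ell\le\ell_*$, telescoping gives

$$
\tilde O_L-\bar O_L=\sum_{s=1}^L\ \sum_{g\text{ in layer }s}(\Pi\mathcal U_L)\cdots(\Pi\mathcal U_{s+1})\,\mathcal U_g(1-E_g)\bar O_{s-1}.
$$

The term $(s,g)$ has mean zero over its own block, and no other term $(s',g')$ with $s'\ge s$ depends on that block. The terms are therefore orthogonal in mean square. By (15),

$$
\sum_g\|(1-E_g)\bar O_{s-1}\|^2=\|\bar O_{s-1}\|^2-\|\bar O_s\|^2\le Cs^{-3/2}.
$$

For $O=X_\kappa$ or $Y_\kappa$, only $s=1$ contributes. Apply Lemma 9 to each term, conditional on its own block. This gives

$$
\mathbb E\|\tilde O_L-\bar O_L\|^2\le CK_*^{3/2}\sum_{s=1}^Ls^{-3/2}(1+L-s)^{-3/2}\le CL^{-3/2}\log^{20}L.\tag{18}
$$

**(i)** As in Appendix B.5, the left side of (4) is at most $\mathbb E\|\lambda^{N/2}(O_L-\bar O_L)\|^2$. Take $\ell=\ell_*$ and combine (14) with (18).

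**(ii)** Conditioning on layer $L$ cannot increase the variance, and the conditional mean of $O_L$ is $\mathcal U_L\bar O_{L-1}$. For a block $g=\{i,i'\}$ of that layer,

$$
(1-E_g)\bar O_{L-1}=d_g(Z_i-Z_{i'})/2,\qquad d_g=q_{L-1}(i)-q_{L-1}(i').
$$

The block turns $(Z_i-Z_{i'})/2$ into a Pauli operator with a uniformly random axis on the span of $|01\rangle$ and $|10\rangle$. Its expectation in $|{+}{+}\rangle$ has mean zero and variance $1/12$. The blocks are independent, so the left side of (4) is at least

$$
\sum_gd_g^2/12=(\zeta_{L-1}-\zeta_L)/6.
$$

Now use (15).

**(iii)** Let $\|B\|=1$, let $\ell$ be large, and recall that $n\le4L$. Let $c$ be the constant in (3). If $L^3\le e^{c\sqrt\ell/2}$, Theorem 1 gives the claim.

Otherwise $L$ is large and $\ell\le C\log^2L\le\ell_*$. Apply (18) at both cutoffs $\ell$ and $\ell_*$, and apply (3) at cutoff $\ell_*$. The mean-square error is then at most $CL^{-3/2}\log^{20}L\le C/L\le Ce^{-c\sqrt\ell/6}$. ∎

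### C.4 Proof of Corollary 2

**(a)** The features obtained from $\bar O_L$ are $(0,0,h(x))$, and they lie in $[-1,1]$. Equation (5) therefore follows from (1) and (4).

We have $\mathbb E\,h=0$ and $\mathbb E\,h^2=\zeta_L/2$. Hence the variance of $(1+h(x)h(x'))/2$ is $\zeta_L^2/16\sim1/(64\pi L)$. The error in (5) is $o(1/L)$, which gives the asymptotics of $\mathrm{Var}[k]$. Markov's inequality over the circuit gives the statement for individual circuits.

**(b)** All three features have mean zero. By independence of the two circuits,

$$
\mathrm{Var}[k]=\frac14\sum_{\sigma,\sigma'}\big(\mathbb E[f_\sigma f_{\sigma'}]\big)^2 .
$$

This lies between $\frac14(\mathbb Ef_Z^2)^2$ and $\frac14(\sum_\sigma\mathbb Ef_\sigma^2)^2$. Parts (i) and (ii) of Theorem 2 complete the proof. ∎
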